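\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}
\def\dd{\mathop{}\!d}
\def\half{\tfrac12}
\def\norm#1{\lVert#1\rVert}
\def\abs#1{\lvert#1\rvert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Finite-time gradient flow across spurious minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The finite-time dynamics $\dot w=-u(E)\nabla E/\abs{\nabla E}^{2}$
  ceases to exist when it meets a spurious local minimum of the risk $E$.
  We prove that its Euler scheme, with time steps drawn uniformly from
  $(0,h)$, continues it to a global minimum. On a generic coercive
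  landscape, in any dimension, the scheme gets below every level greater
  than $\min E$ in an expected time that is \emph{bounded uniformly as
  $h\to0$}. For schedules $u$ in the H\"older window, such as the
  least-time cycloid, it converges in law along subsequences to random
  paths that solve the equation at almost every time, jump only from
  spurious critical points, and reach zero risk in finite time. No noise
  is added to the weights. In dimension at least two, adding isotropic
  noise of size between $h$ and $\sqrt h$ traps the scheme. The proof
  rests on two facts: near a minimum the axes of the Hessian are exactly
  neutral for the scheme, and the third derivatives of $E$ have exactly
  the order needed to spread the jumps over all directions.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a risk of one variable equals $1+\half w^{2}$ near the
origin and vanishes somewhere else. The dynamics that lowers the risk at
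unit rate is then $\dot w=-1/w$. Its solution $w(t)=\sqrt{w_0^{2}-2t}$
hits the origin at risk $1$, and it cannot be continued. The Euler scheme
$w\mapsto w-h/w$ behaves differently. It oscillates on the scale
$\sqrt h$, and whenever it falls at distance about $h$ from the origin it
is thrown to a distance of order one. We ask what remains of these throws
when $h\to0$.

The general dynamics, for a risk $E\colon\R^{d}\to[0,+\infty)$ and a
dissipation schedule $u$, is
\begin{equation}\label{eq:flow}
  \dot w=-V(w)\,,\qquad
  V(w):=\frac{u(E(w))}{\abs{\nabla E(w)}^{2}}\,\nabla E(w)\,,
\end{equation}
where we put $V=0$ at critical points. Along it the risk $e=E(w)$
satisfies $\dot e=-u(e)$, so zero risk is attained at time
$\int_0^{e_0}\dd e/u$, provided no critical point is met on the way.
Betti, Gori, Melacci and Zhao \cite{betti} assume that $\nabla E$
vanishes only where $E$ does, and they determine the schedule that
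minimizes this time plus a roughness penalty. It is a cycloid, with
$u(e)\asymp e^{2/3}$ at zero.

The hope that first drew attention to such \emph{terminal attractors}
\cite{zak} in learning was larger. They were claimed to find a zero of
the risk in finite time even in the presence of local minima (see, for
instance, \cite{wanghsu}). Bianchini, Fanelli, Gori and Maggini
\cite{bianchini} examined the claim and concluded that it carries no
guarantee on multimodal landscapes. For the equation it is false, as the
example shows. For the scheme, a simple count suggests that it fails too,
except in very low dimension. If the iterates were spread evenly over a
ball of radius $\sqrt h$, each would fall within distance $h$ of the
minimum with probability $h^{d/2}$. In unit time there would be about
$h^{d/2-1}$ throws, and for $d\ge3$ none would be left in the limit.

We show that this count is wrong, and that the claim is true for generic
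landscapes once the time mesh is random. Let $\xi_0,\xi_1,\dots$ be
independent and uniform on $(0,1)$, and set
\begin{equation}\label{eq:scheme}
  w_{k+1}=w_k-h\xi_kV(w_k)\,,\qquad t_{k+1}=t_k+h\xi_k\,,\qquad t_0=0\,.
\end{equation}
Every step is along the exact gradient. We call a critical point
\emph{spurious} if it is not a global minimum, and we make the following
assumptions throughout.
\begin{itemize}
\item[(E1)] $E\in C^{3}(\R^{d})$, $E\ge0$, and for some $p\ge2$ and all
  large $\abs w$,
  \[
    E(w)\asymp\abs w^{p}\,,\qquad\abs{\nabla E(w)}\ge c\abs w^{p-1}\,,
    \qquad\norm{\nabla^{2}E(w)}\le C\abs w^{p-2}\,.
  \]
\item[(E2)] At each spurious critical point $m$ the eigenvalues
  $\lambda_1,\dots,\lambda_d$ of the Hessian are nonzero and distinct,
  and its unit eigenvectors $v_1,\dots,v_d$ satisfy
  $D^{3}E(m)[v_i,v_i,v_j]\ne0$ whenever $i\ne j$.
\item[(U)] On $(0,+\infty)$ the schedule $u$ is positive, nondecreasing
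  and locally Lipschitz, and $ce^{\beta}\le u(e)\le Ce$ for $e\ge1$, with
  $1-1/p<\beta<1$.
\end{itemize}
Condition (E2) is generic (Remark~\ref{rem:generic}). Condition (U) holds
for Polyak's schedule $u(e)=e$, and for the cycloid of \cite{betti}
continued proportionally to $e$ beyond $e_0$. Nothing is assumed about
the number or the depth of the spurious minima.

\begin{theorem}\label{thm:main}
  Let $\ell>\min E$ and $\tau:=\min\{k:E(w_k)<\ell\}$. There are $h_0>0$
  and $C<+\infty$, depending only on $E$, $u$ and $\ell$, such that
  \begin{equation}\label{eq:main}
    \EE\,t_\tau=\frac h2\,\EE\,\tau
    \le2\int_\ell^{E(w_0)}\frac{\dd e}{u(e)}+C
  \end{equation}
  for every $h\le h_0$ and every $w_0$ with $E(w_0)\ge\ell$ that lies at
  distance at least $h$ from the spurious critical points.
\end{theorem}

The content of the theorem is that $C$ does not depend on $h$. Leaving
all the spurious minima takes $O(1/h)$ gradient evaluations, which is the
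order needed to follow a single arc of the flow. The escape therefore
survives in continuous time, in the following sense.

\begin{theorem}[the limit of vanishing step]\label{thm:limit}
  Assume in addition that $\min E=0$, that $\abs{\nabla E}^{2}\ge cE$
  near $\{E=0\}$, and that $u(e)\asymp e^{\alpha}$ as $e\to0$, with
  $\half<\alpha<1$. Fix a noncritical $w_0$ and a sufficiently large
  constant $C_*$. Let $\tau^{*}$ be the first $k$ with
  $E(w_k)<C_*h^{1/(1-\alpha)}$, and let $w^{h}(t)=w_{\min(k,\tau^{*})}$
  for $t_k\le t<t_{k+1}$.

  Then $\EE\,t_{\tau^{*}}$ stays bounded as $h\to0$, and every sequence
  $h\to0$ has a subsequence along which $w^{h}$ converges in law in the
  Skorokhod space $D([0,+\infty),\R^{d})$. Every limit $w$ has the
  following properties almost surely.
  \begin{itemize}
  \item[\textup{(a)}] The set $Z$ of times $t>0$ at which $w(t-)$ is a
    spurious critical point is closed and has Lebesgue measure zero.
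  \item[\textup{(b)}] Outside $Z$ the path is $C^{1}$ and solves
    \eqref{eq:flow}.
  \item[\textup{(c)}] $E(w(t))=0$ for all $t\ge t^{*}$, where $t^{*}$ is
    a random time with $\EE\,t^{*}<+\infty$.
  \end{itemize}
\end{theorem}

For the cycloid the stopping level is $C_*h^{3}$. One might think that
any perturbation of the flow would do as well, and that noise in all
directions would do better. The opposite is true.

\begin{theorem}[noise traps]\label{thm:noise}
  Let $d\ge2$ and let $m$ be a spurious local minimum. Add $\nu\zeta_k$
  to the update of the weights in \eqref{eq:scheme}, where the $\zeta_k$
  are uniform in the unit ball and independent of each other and of the
  mesh. Suppose that $\nu/h\to+\infty$ and $\nu/\sqrt h\to0$ as $h\to0$.
  Then, for every small $\rho>0$, every $w_0$ with $0<\abs{w_0-m}<\rho/2$
  and every $T>0$,
  \[
    \PP\bigl(\abs{w_k-m}<\rho\ \hbox{ for all }k\le T/h\bigr)
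    \longrightarrow1\qquad\hbox{as }h\to0\,.
  \]
\end{theorem}

The closest earlier results known to us are the following. Orabona and
D'Orazio \cite{orabona} prove that the minimizer of a convex function is
unstable for Polyak's step when the optimal value is underestimated; this
is the instability that produces the throws. Heavy-tailed steps caused by
a small denominator appear in \cite{kusmierz}. Sumi \cite{sumi} proves
that a randomly relaxed Newton method almost surely finds a root of a
polynomial in one complex variable. Huynh and Engquist \cite{huynh}
obtain almost sure global convergence by injecting noise scaled by the
value of the objective. Random step lengths were used for steepest
descent in \cite{raydan}, and Euler schemes on a random mesh are analyzed
for regular vector fields in \cite{cotter}. Finally, the random
continuation of a singular equation by a vanishing regularization is
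known as spontaneous stochasticity \cite{drivas}. None of these works
bounds, uniformly in the step, the time needed to leave the spurious
minima.

Section~\ref{sec:boole} explains the mechanism and proves the
one-dimensional estimate behind it. Sections~\ref{sec:proof}
and~\ref{sec:limit} prove Theorems~\ref{thm:main} and~\ref{thm:limit}.
Section~\ref{sec:noise} proves Theorem~\ref{thm:noise} and discusses the
assumptions.

\section{The inner scale: Boole's transformation}\label{sec:boole}

We first argue informally. Near a spurious local minimum $m$ with Hessian
$A$, put $w=m+\sqrt h\,b$. To leading order the scheme is
$b\mapsto(I-\eta A)b$ with $\eta=\xi u(E(m))/\abs{Ab}^{2}$, and $h$ has
disappeared. Each axis $\R v_i$ is invariant. On it, after a change of
unit, the map is Boole's transformation $x\mapsto x-\xi/x$. A small
coordinate along $v_j$ is multiplied by $1-\rho\xi/x^{2}$, where
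$\rho=\lambda_j/\lambda_i$.

Boole's transformation preserves Lebesgue measure \cite{adler}: the two
preimages of a point $z$ increase with $z$, and their sum is $z$.
Moreover,
\begin{equation}\label{eq:neutral}
  \int_0^{+\infty}\log\Bigl|1-\frac\gamma{x^{2}}\Bigr|\dd x=0
  \qquad\hbox{for every }\gamma>0\,.
\end{equation}
Indeed, by scaling we may take $\gamma=1$, and the primitive
$(x-1)\log\abs{x-1}+(x+1)\log(x+1)-2x\log x$ vanishes at $0$ and at
$+\infty$. The integral of the absolute value is a finite multiple of
$\sqrt\gamma$. (Identity \eqref{eq:neutral} is the half-line analogue of
the equalization property of the arcsine law, used for step sizes in
\cite{altschuler}.)

So the logarithms of the transversal coordinates have no drift, whatever
the eigenvalues. Bringing all of them down to the size $\sqrt h$ should
then cost less than any power of $h$. After that, one draw of $\xi$, of
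probability about $\sqrt h$, cancels the remaining coordinate and produces
a throw. This is the same cost as in dimension one. The cubic terms of
$E$ perturb $b$ by exactly the order $\sqrt h$, so they do not prevent
the throw, but they do decide its direction.

The proof will use the absence of drift in the following form.

\begin{proposition}\label{prop:boole}
  Let $(\rho_j)$ be finitely many positive numbers different from $1$,
  and let $J\subset(0,+\infty)$ be a compact interval with nonempty
  interior $J^{\circ}$. Put
  \[
    x_{k+1}=\Bigl|x_k-\frac{\xi_k}{x_k}\Bigr|\,,\qquad
    S_{k,j}=\sum_{l<k}\log\Bigl|1-\frac{\rho_j\xi_l}{x_l^{2}}\Bigr|\,.
  \]
  For every $\eps\in(0,1)$ there is $C$ such that, for all large $D$ and
  all $x_0\in J$,
  \[
    \PP\bigl(\exists k\le CD:\ x_k\in J^{\circ}
    \hbox{ and }S_{k,j}<-D\hbox{ for all }j\bigr)\ge\exp(-\eps D)\,.
  \]
\end{proposition}

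\begin{proof}
  \emph{Renewals.} Fix a nondegenerate compact interval
  $I_1\subset J^{\circ}$. Let $I_0=[s,2s]$, with $s$ so small that
  \[
    2s<\min(\tfrac13,\min J)\,,\qquad\frac1{2s}-2s>\max I_1\,,\qquad
    \rho_j\min I_1\ge4s\ \hbox{ for all }j\,.
  \]
  Call $k$ a \emph{renewal} if $x_{k-1}\in I_0$ and $x_k\in I_1$. For
  $x\in I_0$ the variable $x-\xi/x$ is uniform on an interval that
  contains $-I_1$ and misses $I_1$. Hence at a renewal $x_k$ has the
  uniform law $\pi$ on $I_1$, independently of the earlier states. In
  such a step $\rho_j\xi_{k-1}/x_{k-1}^{2}=\rho_j(1+x_k/x_{k-1})$ is
  bounded and at least $2$. So the increments of $S$ in that step are
  bounded in absolute value by a constant $G$.

  By short steps we can lower $x$ to any smaller positive value. By
  continuity and compactness, from $J\cup[\frac13,2]$ a renewal therefore
  occurs in a bounded number of steps, with all states at least $s$, with
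  probability bounded below. The chain visits $[\frac13,2]$ infinitely
  often. Indeed, above $2$ it decreases by $\xi/x\le\half$ until it enters
  this interval, and from $x<\frac13$ it stays below $\frac13$ with
  probability at most $\frac29$. So there are infinitely many renewals
  $T_1<T_2<\cdots$, from every starting point.

  The cycles $\Gamma_n=(x_{T_n},\xi_{T_n},\dots,\xi_{T_{n+1}-2})$ are
  independent, with a common law $\mathsf P$. Separating the last step of
  each cycle, we can write
  \[
    S_{T_{n+1},j}-S_{T_n,j}=f_j(\Gamma_n)+g_j(\Gamma_n,\Gamma_{n+1})\,,
    \qquad\abs{g_j}\le G\,.
  \]

  \emph{The mean over a cycle is zero.} Let $q(x)$ be the probability of
  a renewal in one step from $x$, and let $R$ be the transition kernel
  killed at renewals. The occupation measure of a cycle is
  $\mu=\sum_{k\ge0}\pi R^{k}$. Since renewals are certain,
  $\sum_kR^{k}q=1$, and so $\mu(q)=1$. The invariance of Lebesgue measure
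  $\mathfrak m$ on $(0,+\infty)$ reads
  $\mathfrak m=\mathfrak mR+\mathfrak m(q)\pi$. Iterating, we see that
  $\mathfrak m':=\mathfrak m-\mathfrak m(q)\mu$ is a nonnegative measure.
  It satisfies $\mathfrak m'R=\mathfrak m'$ and $\mathfrak m'(q)=0$, so
  its mass is $\sum_k\mathfrak m'(R^{k}q)=0$. Thus $\mu$ is a multiple of
  $\mathfrak m$. By \eqref{eq:neutral} and Fubini's theorem, $f_j+g_j$ is
  integrable with mean zero. In particular the mean of $f_j$ is at most
  $G$ in absolute value.

  \emph{Favourable cycles.} The event
  $\mathcal K=\{f_j\le-5G-3\hbox{ for all }j\}$ has a probability
  $p_0>0$. To see this, lower $x$ to a very small value, and then take
  $\xi=x^{2}/\rho_j$ for each $j$ in turn. These values lie in $(0,1)$,
  and the states stay in $(0,s)$ because $\rho_j\ne1$. Then move to the
  interior of $I_0$, and from there to $I_1$. Along this cycle every
  $f_j$ equals $-\infty$, so all nearby cycles lie in $\mathcal K$.

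  \emph{Change of measure.} Let $\delta=\eps p_0/2$ and
  $\mathsf Q=(1-\delta)\mathsf P+\delta\,\mathsf P(\,\cdot\mid\mathcal K)$.
  Replacing $\mathsf P$ by $\mathsf Q$ lowers the mean of $f_j$ by at
  least $\delta(4G+3)$ and changes that of $g_j$ by at most $4\delta G$.
  So $f_j+g_j$ now has mean at most $-3\delta$. Also,
  \[
    \int\Bigl(\frac{\dd\mathsf Q}{\dd\mathsf P}\Bigr)^{2}\dd\mathsf P
    =1+\delta^{2}\Bigl(\frac1{p_0}-1\Bigr)<\exp(\delta^{2}/p_0)\,.
  \]
  Condition $\mathsf Q$ on the cycle having length at most $n_0$. For
  large $n_0$ the last integral is still less than $\exp(\delta^{2}/p_0)$,
  and the means are at most $-2\delta$.

  Let $\mathcal E_N$ be the event that $\Gamma_1,\dots,\Gamma_{N+1}$ have
  length at most $n_0$ and that $S_{T_{N+1},j}-S_{T_1,j}\le-\delta N$ for
  all $j$. By the law of large numbers, applied to even and odd cycles
  separately, $\mathcal E_N$ has probability at least $\half$ under
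  $\mathsf Q^{\otimes(N+1)}$ for large $N$. The Cauchy--Schwarz
  inequality gives
  \[
    \PP(\mathcal E_N)\ge\tfrac14\exp\bigl(-(N+1)\delta^{2}/p_0\bigr)\,.
  \]
  Independently of the cycles, and with probability bounded below for
  $x_0\in J$, the time $T_1$ is bounded and the earlier states are at
  least $s$. In that case $S_{T_1,j}<C'$ for a constant $C'$. Take
  $N=\lceil(D+C')/\delta\rceil$ and $k=T_{N+1}$. The event in the
  statement then has probability at least $c\exp(-\eps D/2)$, which
  exceeds $\exp(-\eps D)$ for large $D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Away from the critical points the scheme descends on schedule, so time is
lost only after a close approach to one of them. We count these
approaches at every scale, and then add up the time they cost.

By (E1) and (E2), only finitely many critical points lie above any level
greater than $\min E$. Lowering $\ell$, we may therefore assume that it
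is not a critical value. Let $\cC$ be the finite set of critical points
with $E>\ell$. Almost surely the scheme does not hit $\cC$ before
time~$\tau$.

We write $\sigma=\sqrt h$, and we fix $\eps\in(0,\frac14]$. A prime on a
state denotes the next iterate. Constants do not depend on $h$ or $w_0$,
and $h$ is always as small as needed.

\subsection{Descent outside the cores}

\begin{lemma}\label{lem:descent}
  There is $R_0\ge2$ such that, if $E(w)\ge\ell$ and
  $\dist(w,\cC)>R_0\sigma$, then $\dist(w',\cC)>\sigma$ and
  \begin{equation}\label{eq:descent}
    E(w)-E(w')\ge\half h\xi\,u(E(w))=\half\abs{\nabla E(w)}\,\abs{w'-w}\,.
  \end{equation}
\end{lemma}

\begin{proof}
  On $\{E\ge\ell\}$ we have $\abs{\nabla E}\ge c\min(1,\dist(\cdot,\cC))$.
  Write $w'=w-\eta\nabla E(w)$, and let $L$ be the maximum of
  $\norm{\nabla^{2}E}$ on the segment $[w,w']$. Outside a fixed ball,
  (E1) and (U) give $\abs{w'-w}\le Ch\abs w$ and $\eta\le Ch\abs w^{2-p}$,
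  so that $\eta L\le Ch$. Inside that ball $L\le C$ and
  $\eta\le C\max(h,R_0^{-2})$. Hence $\eta L\le\half$ when $R_0$ is large.
  Taylor's formula gives \eqref{eq:descent}, and also
  $\abs{\nabla E(w')}\ge\half\abs{\nabla E(w)}\ge\half cR_0\sigma$. For
  large $R_0$ this cannot happen within distance $\sigma$ of $\cC$.
\end{proof}

The \emph{core} of $m\in\cC$ is the ball $\abs{w-m}\le R_0\sigma$. Near
$m$ we use the variable $b=(w-m)/\sigma$, with coordinates in the basis
$(v_j)$, and we put
\[
  A=\nabla^{2}E(m)\,,\quad u_m=u(E(m))\,,\quad
  Q(z)=\half D^{3}E(m)[z,z,\cdot\,]\,,\quad
  F(z)=u_m\frac{Az}{\abs{Az}^{2}}\,.
\]
Since $\nabla E(m+z)=Az+Q(z)+o(\abs z^{2})$ and
$u(E(m+z))=u_m+O(\abs z^{2})$, we have $V(m+z)=F(z)+P(z)+o(1)$ as
$z\to0$, where
\[
  P(z)=u_m\Bigl(\frac{Q(z)}{\abs{Az}^{2}}
  -\frac{2\langle Az,Q(z)\rangle}{\abs{Az}^{4}}\,Az\Bigr)\,.
\]
The function $F$ is homogeneous of degree $-1$, and $P$ is bounded and
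homogeneous of degree $0$. So the scheme reads
\begin{equation}\label{eq:inner}
  b'=(I-\eta A)b-\sigma\xi\bigl(P(b)+o(1)\bigr)\,,\qquad
  \eta=\frac{\xi u_m}{\abs{Ab}^{2}}\,,
\end{equation}
where $o(1)$ tends to zero with $\sigma\abs b$. From a point of a core,
$w'$ is uniform on a segment whose length is comparable to
$\sigma/\abs b$.

\subsection{Close approaches}

In this subsection $b$ and $b'$ each refer to the nearest point of $\cC$.
Let $M(b)$ be the second largest of the numbers $\abs{b_j}$, with $M=0$
if $d=1$. It measures the distance from $b$ to the nearest axis. For
$s>0$ define
\[
  \varphi_s(w)=\abs b\,\bigl(1+M(b)/s\bigr)^{-1/2}\ \hbox{ in the cores},
  \qquad\varphi_s=0\ \hbox{ elsewhere}.
\]
The next lemma says that close approaches start near an axis.

\begin{lemma}\label{lem:approach}
  Let $E(w)\ge\ell$, $w\notin\cC$, $0<r\le1$ and $s\ge\sigma$. Then
  \begin{align}
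    \PP(\abs{b'}\le r)&\le Cr\,\varphi_{\max(r,\sigma)}(w)\,,\label{eq:approach}\\
    \EE\bigl[\varphi_s(w');\ \abs{b'}\le r\bigr]&\le Cr\,\varphi_s(w)\,.\label{eq:contract}
  \end{align}
\end{lemma}

\begin{proof}
  Outside the cores the left-hand sides vanish, by
  Lemma~\ref{lem:descent}. In a core, the length of the segment gives
  $\PP(\abs{b'}\le r)\le Cr\abs b$. This proves both bounds when
  $\abs b\le C'\sigma$, since then $\varphi_s(w)\ge c\abs b$ for all
  $s\ge\sigma$. We choose $C'$ so large that, in the remaining case, the
  nearest critical point does not change. Then
  $b'=(I-\eta A)b+O(\sigma)$.

  The eigenvalues are distinct, so for a small $c>0$ at most one of the
  numbers $\abs{1-\eta\lambda_j}$ is less than $c$. Hence
  $\abs{b'}+C\sigma\ge cM(b)$. The event $\abs{b'}\le r$ is therefore
  empty unless $M(b)\le C\max(r,\sigma)$, and \eqref{eq:approach}
  follows.

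  Put $\omega(\eta)=\min(1,\min_j\abs{1-\eta\lambda_j})$. Then
  $M(b')+C\sigma\ge\omega(\eta)M(b)$, and so
  $1+M(b')/s\ge c\,\omega(\eta)(1+M(b)/s)$. The function
  $\omega^{-1/2}-1$ is integrable on $\R$, and the density of $\eta$ is
  at most $C\abs b^{2}$. Thus
  \[
    \EE\bigl[\omega(\eta)^{-1/2};\ \abs{b'}\le r\bigr]
    \le\PP(\abs{b'}\le r)+C\abs b^{2}\le C\abs b\,.
  \]
  Multiplying by $Cr(1+M(b)/s)^{-1/2}$ gives \eqref{eq:contract}.
\end{proof}

Fix $a\in(0,1)$ so small that the factor $Cr$ in \eqref{eq:contract} is
at most $\half$ for $r=a$. Define the \emph{shell} of $m$, and its part
near the axes, by
\[
  K_m=\{a\le\abs b\le R_0\}\,,\qquad K_m(s)=K_m\cap\{M(b)\le s\}\,.
\]
To keep all expectations finite we fix a horizon $\bar k$, on which no
constant will depend. We put $\bar\tau=\min(\tau,\bar k)$ and
\[
  \cN(S)=\EE\,\#\{k<\bar\tau:\ w_k\in S\}\,.
\]

\begin{lemma}\label{lem:count}
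  Suppose that from every point of $S$ the scheme visits $S'$ in the next
  $n$ steps with probability at least $q$. Then
  $q\,\cN(S)\le n\,(\cN(S')+n)$.
\end{lemma}

\begin{proof}
  By the Markov property, $q\,\cN(S)$ is at most the expected number of
  pairs $(k,l)$ with $k<\bar\tau$, $k<l\le k+n$ and $w_l\in S'$. Each $l$
  occurs in at most $n$ pairs, and at most $n$ values of $l$ satisfy
  $l\ge\bar\tau$.
\end{proof}

\subsection{The model and its controls}

Let $H$ be the span of some of the eigenvectors at $m$, and write $b=x+y$
with $x\in H$ and $y\in H^{\perp}$. For $\kappa\in\{0,1\}$, the
\emph{model} is the recursion on $H\times H^{\perp}$
\begin{equation}\label{eq:model}
  x'=(I-\eta A)x\,,\qquad Y'=(I-\eta A)Y-\kappa\eta\,Q^{\perp}(x)\,,
  \qquad\eta=\frac{\xi u_m}{\abs{Ax}^{2}}\,,
\end{equation}
where $Q^{\perp}$ is the component of $Q$ in $H^{\perp}$. A value $\eta$
is \emph{admissible} at $x\ne0$ if $0<\eta<u_m/\abs{Ax}^{2}$. To
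\emph{steer} the model is to apply finitely many admissible values.

\begin{lemma}\label{lem:model}
  Consider sequences $h\to0$ and $s\to0$ with $\sigma/s\to\kappa$, and
  starting points such that $(x,y/s)\to(x_0,Y_0)$. Fix
  $\xi_0,\dots,\xi_{k-1}$ for which the model states $x_0,\dots,x_{k-1}$
  are nonzero. Then, after $k$ steps of the scheme,
  $(x,y/s)\to(x_k,Y_k)$. In particular, if $(x_0,Y_0)$ can be steered
  into an open set in $k$ steps, then the probability that $(x,y/s)$ lies
  in that set after $k$ steps has a positive lower limit.
\end{lemma}

\begin{proof}
  For $x\in H\setminus\{0\}$, the component of $\xi P(x)$ in $H^{\perp}$
  is $\eta Q^{\perp}(x)$. So the first claim follows from
  \eqref{eq:inner} by induction. The vectors $(\xi_0,\dots,\xi_{k-1})$
  that steer the model into an open set form an open set, and Fatou's
  lemma gives the second claim.
\end{proof}

We shall use this lemma by contradiction. If a hitting probability had no
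uniform lower bound, we could choose steps $h\to0$ and starting points
along which the bound fails, and then pass to a subsequence on which
$(x,y/s)$ converges.

\begin{lemma}\label{lem:steer}
  Assume that $A$ is positive definite on $H$, and let $x\ne0$.
  \begin{itemize}
  \item[\textup{(a)}] For some $i$, the component $x$ can be steered to a
    point of the axis $\R v_i$ with any prescribed positive norm.
  \item[\textup{(b)}] Let $\kappa=1$ and $x\in\R v_i$. Then $(x,Y)$ can
    be steered to states $(x^{\theta},Y^{\theta})$, with
    $x^{\theta}\ne0$, that converge as $\theta\downarrow0$ to a point
    $(0,Y^{*})$, where no coordinate of $Y^{*}\in H^{\perp}$ vanishes.
  \item[\textup{(c)}] Let $\kappa=1$ and $H=\R v_i$, and let $A$ be
    positive definite on $\R^{d}$. If $\Omega'\subset H^{\perp}$ is open
    and has $0$ in its closure, then $(x,Y)$ can be steered into
    $\{0\}\times\Omega'$.
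  \end{itemize}
\end{lemma}

\begin{proof}
  (a) Choose $i$ with $x_i\ne0$. Repeating a small admissible value makes
  $x$ as small as we like and keeps $x_i\ne0$. The values $1/\lambda_j$,
  for $v_j\in H$ and $j\ne i$, are then admissible in turn, and they
  remove the other coordinates. From the resulting point $x$, one more
  step reaches any norm less than $u_m/(\lambda_i\abs x)-\abs x$, and
  this bound is as large as we like.

  (b) We identify $x$ with its $i$th coordinate. Then $Q_j(x)=q_jx^{2}$
  for $v_j\in H^{\perp}$, and $q_j\ne0$ by (E2). First make $x$ so small
  that $1/\lambda_i$ is admissible. Applying $\eta\in(0,1/\lambda_i)$ and
  then $1/\lambda_i$ leads to $(0,Y^{*})$, where
  \[
    Y_j^{*}=\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)
    \bigl((1-\eta\lambda_j)Y_j-\eta q_jx^{2}\bigr)
    -\frac{q_j}{\lambda_i}\,(1-\eta\lambda_i)^{2}x^{2}\,.
  \]
  Each $Y^{*}_j$ is a polynomial of degree exactly two in $\eta$, so we
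  can choose $\eta$ for which none vanishes. Now replace the last value
  by $(1-\theta)/\lambda_i$.

  (c) From $(x^{\theta},Y^{\theta})$ apply values $\eta_l$ near
  $1/\lambda_l$, for $l\ne i$, and finally $1/\lambda_i$. They are all
  admissible for small $\theta$. The final $x$ is zero, and as
  $\theta\downarrow0$ the final $Y$ tends to the vector with coordinates
  \[
    Y_j^{*}\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)
    \prod_{l\ne i}(1-\eta_l\lambda_j)\,,\qquad j\ne i\,.
  \]
  As a function of $(\eta_l)$ this vector vanishes at $(1/\lambda_l)$,
  and its differential there is diagonal and invertible. So its image
  contains a neighbourhood of $0$, which meets $\Omega'$. Choose
  $(\eta_l)$ with image in $\Omega'$, and then take $\theta$ small.
\end{proof}

\subsection{Local minima}

\begin{proposition}\label{prop:min}
  If $m\in\cC$ is a local minimum, then
  \[
    N(s):=\cN(K_m(s))\le\frac C\sigma\Bigl(\frac s\sigma\Bigr)^{\eps}
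    \qquad\hbox{for all }s\ge\sigma\,.
  \]
\end{proposition}

\begin{proof}
  \emph{Moving towards an axis.} Take $H=\R v_i$ and $\kappa=0$. In the
  model, $\sqrt{\lambda_i/u_m}\,\abs x$ is the chain of
  Proposition~\ref{prop:boole}, and after $k$ steps $\abs{Y_j}$ has been
  multiplied by $\exp S_{k,j}$, with $\rho_j=\lambda_j/\lambda_i$. Apply
  that proposition to each of the $d$ axes, with $\eps/2$ in place of
  $\eps$ and with $J=\sqrt{\lambda_i/u_m}\,[a,R_0]$. Fix $D$ so large that
  it holds for all of them and that $n=\lceil CD\rceil$ satisfies
  \[
    q:=\half\exp(-\eps D/2)\ge n\exp(-\eps D)\,.
  \]
  Put $\Lambda=\exp D$. We claim that there are $s_0>0$ and $L_0\ge1$
  with the following property: for $L_0\sigma\le s\le s_0$, from every
  point of $K_m(s)$ the scheme visits $K_m(s/\Lambda)$ within $n$ steps
  with probability at least $q$.

  Otherwise the bound fails along a sequence with $s\to0$ and
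  $\sigma/s\to0$. On a subsequence the largest coordinate of the starting
  point has a fixed index $i$, and $(x,y/s)$ converges to a point with
  $a\le\abs x\le R_0$ and $\max_j\abs{Y_j}\le1$. With probability at
  least $2q$, the model enters the open set
  $\{a<\abs x<R_0,\ \max_j\abs{Y_j}<1/\Lambda\}$ within $n$ steps.
  Lemma~\ref{lem:model} and Fatou's lemma give a contradiction.

  By Lemma~\ref{lem:count}, $N(s)\le\Lambda^{\eps}(N(s/\Lambda)+n)$ in
  this range of $s$. Iterating until the argument is below $L_0\sigma$,
  we get
  \begin{equation}\label{eq:ratio}
    N(s)\le C\,(s/\sigma)^{\eps}\bigl(N(L_0\sigma)+1\bigr)
  \end{equation}
  for $\sigma\le s\le s_0$.

  \emph{Reaching the neighbourhood of an axis.} Use
  Lemmas~\ref{lem:model} and~\ref{lem:steer}(a) with $H=\R^{d}$. They show
  that from $K_m$ the scheme visits $K_m(s_0)$ in a bounded number of
  steps with probability bounded below. So $\cN(K_m)\le C(N(s_0)+1)$, and
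  \eqref{eq:ratio} holds for all $s\ge\sigma$.

  \emph{The throw.} Let $O=\{E<\ell\}$. We show that from
  $K_m(L_0\sigma)$ the scheme visits $O$ in a bounded number of steps
  with probability at least $c\sigma$. Since $\cN(O)=0$,
  Lemma~\ref{lem:count} then gives $N(L_0\sigma)\le C/\sigma$, which
  completes the proof.

  Suppose not. Then there are steps $h\to0$ and starting points in
  $K_m(L_0\sigma)$ such that $\PP(w_k\in O)=o(\sigma)$ for each fixed $k$.
  On a subsequence $(x,y/\sigma)$ converges, with $H=\R v_i$ for some
  $i$. We use the model with $\kappa=1$. The set
  \[
    \Omega=\{z\ne0:\ m-\xi F(z)\in O\hbox{ for some }\xi\in(0,1)\}
  \]
  is open, and it has $0$ in its closure. Indeed, $F$ is a bijection of
  $\R^{d}\setminus\{0\}$, so $m-F(z)\in O$ for some $z$, and
  $\xi F(\xi z)=F(z)$ for every $\xi\in(0,1)$. Let $\Omega'$ be the
  projection of $\Omega$ on $H^{\perp}$. By Lemma~\ref{lem:steer}(c) there
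  are an integer $k$ and a nonempty open set $\Xi$ of vectors
  $(\xi_0,\dots,\xi_{k-1})$ with the following property. The model states
  $x_0,\dots,x_k$ are nonzero, the value $1/\lambda_i$ is admissible at
  $x_k$, and it leads to a state $(0,Y_{k+1})$ with $Y_{k+1}\in\Omega'$.

  Fix a vector in $\Xi$. For the scheme, let $X$ be the $i$th coordinate
  of $b_{k+1}/\sigma$. It is an affine function of $\xi_k$, and by
  \eqref{eq:inner}
  \[
    \frac1\sigma\,\Bigl|\frac{\dd\xi_k}{\dd X}\Bigr|
    \longrightarrow\frac{\lambda_i\abs{x_k}}{u_m}\,.
  \]
  For fixed $X$, the corresponding $\xi_k$ tends to
  $\lambda_i\abs{x_k}^{2}/u_m\in(0,1)$, and $b_{k+1}/\sigma$ tends to
  $z=Xv_i+Y_{k+1}$. Thus $w_{k+1}=m+hz+o(h)$. If $z\ne0$, it follows that
  $w_{k+2}\to m-\xi_{k+1}F(z)$. Changing variable from $\xi_k$ to $X$ and
  using Fatou's lemma, we find that $\liminf\sigma^{-1}\PP(w_{k+2}\in O)$
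  is at least
  \[
    \int_\Xi\frac{\lambda_i\abs{x_k}}{u_m}\int_\R\int_0^1
    \mathbf1_O\bigl(m-\xi F(Xv_i+Y_{k+1})\bigr)\dd\xi\dd X\,
    \dd\xi_0\cdots\dd\xi_{k-1}\,.
  \]
  Since $Y_{k+1}\in\Omega'$, the inner integrand equals $1$ on a nonempty
  open set of pairs $(\xi,X)$. So the integral is positive, a
  contradiction.
\end{proof}

\subsection{Saddles and local maxima}

Let $C_1$ be such that $\abs{E-E(m)}\le C_1h$ on the core of each
$m\in\cC$. Let $\Delta$ be the least gap between distinct values of $E$
on $\cC$, with $\Delta=1$ if there is no gap. A step from a core point at
distance $rh$ from $m$ has length at most $C/r$. So we can fix $r_0\ge1$
such that, for $r>r_0$, this step ends at risk at most $E(m)+\Delta/2$.
Put
\[
  U=\cN\bigl(\{\dist(\cdot,\cC)\le r_0h\}\bigr)\,.
\]

\begin{proposition}\label{prop:saddle}
  If $m\in\cC$ is not a local minimum, then
  $\cN(K_m)\le C\sigma^{-3/4}(1+U)$.
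\end{proposition}

\begin{proof}
  Let $H$ be the span of the eigenvectors with positive eigenvalues, so
  that $y$ is the unstable component of $b$. Call \emph{success} a visit
  to the set $\{E<E(m)-C_1h\}$. The constants $R>\max(R_0,1/a)$ and $L_1$
  are chosen below.

  \emph{Amplifying the unstable component.} Start in $K_m$ with
  $\abs y\ge L_1\sigma$. Stop at success, or at \emph{failure}, by which
  we mean $\abs b<1/R$. Up to and including the stopping time,
  $\abs b\le R_1:=CR^{2}$. Indeed, a step from the core with
  $\abs b\ge1/R$ ends with $\abs b\le CR$, at risk at most
  $E(m)+CR^{2}h$. Each following step outside the core has
  $\abs{b'-b}\le C$, and by \eqref{eq:descent} it lowers the risk by at
  least $ch\abs{b'-b}$. So these steps have total length at most $CR^{2}$
  before they return to the core or succeed.

  By \eqref{eq:inner},
  $\abs{y'}\ge(1+2c_1\xi/\abs b^{2})\abs y-C\xi\sigma$, where $c_1>0$
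  does not depend on $R$. If $L_1$ is a large multiple of $R_1^{2}$, it
  follows by induction that
  \begin{equation}\label{eq:grow}
    \abs{y'}\ge\bigl(1+c_1\xi/\abs b^{2}\bigr)\abs y
  \end{equation}
  at every step until we stop. Thus $\log\abs y$ increases at each step
  by at least $\log(1+c_1\xi/R_1^{2})$, and it stays between
  $\log(L_1\sigma)$ and $\log R_1$. By Wald's identity we stop after at
  most $C\log(1/\sigma)$ steps on average.

  Failure can occur only in a step from the core, and such a step fails
  with probability at most $C/R$. Consider the process $\abs y^{1/2}$,
  replaced by $0$ at failure. By \eqref{eq:grow} it does not decrease
  outside the core. In a step from the core, its conditional expectation
  is multiplied by at least
  $\EE(1+c_1\xi/R_0^{2})^{1/2}-C/R$. We fix $R$ so that this number is at
  least $1$. The stopped process is then a bounded submartingale, and
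  success has probability at least $(L_1\sigma/R_1)^{1/2}$.

  \emph{Seeding the unstable component.} From any point of $K_m$, the
  scheme reaches $K_m\cap\{\abs y\ge L_1\sigma\}$ in at most $n$ steps
  with probability at least $c$, for some constants $n$ and $c$.
  Otherwise there is a sequence of counterexamples with
  $\abs y<L_1\sigma$, along which $(x,y/\sigma)$ converges and
  $\abs x$ stays away from zero. By Lemma~\ref{lem:steer}(a) and (b),
  steer the limit to $(x^{\theta},Y^{\theta})$. Then take one step to a
  fixed norm $\abs x\in(a,R_0)$. As $\theta\downarrow0$ this step has
  $\eta\to+\infty$ and $\eta\abs{x^{\theta}}^{2}\to0$, so it ends with
  $\abs Y\to+\infty$. For small $\theta$ we have entered the open set
  $\{a<\abs x<R_0,\ \abs Y>L_1\}$, and Lemma~\ref{lem:model} gives a
  contradiction.

  \emph{Counting attempts.} An \emph{attempt} begins at a visit to $K_m$.
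  It consists of at most $n$ steps of seeding, followed by amplification
  if the seeding worked. The next attempt begins at the first later visit
  to $K_m$. Given the past, an attempt lasts at most $C\log(1/\sigma)$
  steps on average, and it succeeds with probability at least
  $c\sqrt\sigma$. So $\cN(K_m)$ is at most
  $C\sigma^{-1/2}\log(1/\sigma)$ times the expected number of successful
  attempts begun before $\bar\tau$.

  The set $\{E<E(m)-C_1h\}$ meets only the cores of points $m'$ with
  $E(m')\le E(m)-\Delta$. By Lemma~\ref{lem:descent} and the choice of
  $r_0$, before time $\tau$ the scheme can leave this set only from a
  point within distance $r_0h$ of $\cC$. Such a point is therefore
  visited between a success and the next attempt. So the expected number
  of successes is at most $1+U$.
\end{proof}

\subsection{The cost of the throws, and end of the proof}

For $w_k$ in a core, put $r_k=\dist(w_k,\cC)/h$.

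\begin{proposition}\label{prop:throws}
  If $\dist(w_0,\cC)\ge h$, then for every $r>0$
  \[
    \EE\,\#\{k<\tau:\ w_k\hbox{ is in a core and }r_k\le r\}
    \le C\max(r,r^{1+\eps})\,.
  \]
\end{proposition}

\begin{proof}
  For $s\ge\sigma$ let $\Phi(s)=\EE\sum_{k<\bar\tau}\varphi_s(w_k)$, which
  is finite. By \eqref{eq:contract} and the choice of $a$, the terms with
  $k\ge1$ and $\abs{b_k}\le a$ contribute at most $\half\Phi(s)$. We
  split the shells according to the size of $M$, and use
  Propositions~\ref{prop:min} and~\ref{prop:saddle}. Since $\eps<\half$,
  \[
    \Phi(s)\le C+C\sum_{m\in\cC}\sum_{l\ge0}2^{-l/2}\,\cN(K_m(2^{l}s))
    \le\frac C\sigma\Bigl(\frac s\sigma\Bigr)^{\eps}+C\sigma^{-3/4}(1+U)\,.
  \]
  By \eqref{eq:approach},
  $U\le1+Cr_0\sigma\,\Phi(r_0\sigma)\le C+C\sigma^{1/4}(1+U)$. As $U$ is
  finite, this gives $U\le C$ for small $h$. Hence
  $\Phi(s)\le C\sigma^{-1}(s/\sigma)^{\eps}$.

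  The condition $r_k\le r$ means $\abs{b_k}\le r\sigma$. For
  $r\le1/\sigma$, inequality \eqref{eq:approach} bounds the expected
  number of such indices $1\le k<\bar\tau$ by
  \[
    Cr\sigma\,\Phi(\sigma\max(r,1))\le C\max(r,r^{1+\eps})\,.
  \]
  The index $k=0$ counts only if $r\ge1$. For $r>1/\sigma$ we add the
  visits to the shells, whose expected number is at most
  $C\sigma^{-1-\eps}$. Finally we let $\bar k\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\Psi(w)=\int_\ell^{\max(E(w),\ell)}\dd e/u(e)$. Since $u$ is
  nondecreasing, \eqref{eq:descent} shows that a step outside the cores
  lowers $\Psi$ by at least $\half h\xi$. The only exception is the step
  that crosses the level $\ell$, and it does not raise $\Psi$.

  Consider a step from the core of $m$, at distance $rh$ from $m$. Then
  $h\le R_0^{2}r^{-2}$, and both $w$ and $w'$ lie within distance $C/r$
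  of $m$. If $r\ge1$, the risk changes by at most $Cr^{-2}$, and so does
  $\Psi$. If $r<1$, then $E(w')\le Cr^{-p}$, and (U) gives
  $\Psi(w')\le Cr^{-p(1-\beta)}$. Summing over the steps, we get for
  every finite $k\le\tau$
  \begin{equation}\label{eq:budget}
    \half t_k+\Psi(w_k)\le\Psi(w_0)+h+C\Sigma\,,\qquad
    \Sigma:=\sum_l\min\bigl(r_l^{-2},r_l^{-p(1-\beta)}\bigr)\,,
  \end{equation}
  where the sum runs over the $l<\tau$ with $w_l$ in a core. Since
  $p(1-\beta)<1$, Proposition~\ref{prop:throws} gives
  \[
    \EE\,\Sigma\le C\sum_{j\ge0}2^{-2j}\,2^{(1+\eps)j}
    +C\sum_{j\ge0}2^{p(1-\beta)j}\,2^{-j}\le C\,.
  \]
  So $\tau$ is almost surely finite, and the inequality in
  \eqref{eq:main} holds. The equality is Wald's identity.
\end{proof}

\section{The limit of vanishing step}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
  \emph{The final descent.} Choose $\ell>0$ so small that
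  $\abs{\nabla E}^{2}\ge cE$ on $\{E\le\ell\}$. Then $\cC$ is the set of
  all spurious critical points. On $\{E\le\ell\}$ we have
  $\abs V\le CE^{\alpha-1/2}$, so $V$ is continuous on
  $\R^{d}\setminus\cC$. If $C_*h^{1/(1-\alpha)}\le E\le\ell$, then
  \[
    \frac{h\,u(E)}{\abs{\nabla E}^{2}}\le ChE^{\alpha-1}\le CC_*^{\alpha-1}\,.
  \]
  So for large $C_*$ inequality \eqref{eq:descent} holds there too. It
  follows that $t_{\tau^{*}}-t_\tau\le2\int_0^{\ell}\dd e/u+h$, and
  $\EE\,t_{\tau^{*}}$ is bounded by Theorem~\ref{thm:main}.

  \emph{Tightness.} We use the criterion of
  \cite[Theorem~16.8]{billingsley}. It asks for two things, each with
  probability arbitrarily close to one for all small $h$. The path must
  stay in a fixed compact set. Moreover, given $\delta>0$ and for
  $\theta$ small enough, the time axis must split into half-open
  intervals longer than $\theta$ on which the path oscillates by at most
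  $6\delta$.

  The first condition follows from \eqref{eq:budget}, since $\Psi$ tends
  to infinity with $\abs w$. So we argue inside a compact set, where
  $\abs V\le C/\min(1,\dist(\cdot,\cC))$. Let $\delta$ be small. Call a
  step \emph{long} if it starts in a core and $h\abs V>\delta$ there. For
  small $h$ all other steps have length at most $\delta$. By
  Proposition~\ref{prop:throws}, the expected number of long steps is at
  most a constant $C_\delta$. Each of them ends within distance $\rho$ of
  $\cC$ with conditional probability at most $C\rho/\delta$. So for small
  $\rho$, with high probability, none does. Going from distance $\rho$ to
  a core takes a time at least $c\rho^{2}$. Hence the times at which the
  long steps end are at least $c\rho^{2}$ apart, and at least $c\rho^{2}$
  away from $0$.

  For $\theta<c\rho^{2}$, choose a partition that contains these times
  and whose intervals have lengths in $(\theta,2\theta]$. Within one
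  interval, the steps that start farther than $\delta$ from $\cC$ have
  total length at most $C(2\theta+h)/\delta$. This is at most $\delta$ if
  $\theta$ and $h$ are small. So on that interval the path either
  oscillates by at most $\delta$, or stays within $3\delta$ of a single
  point of $\cC$. This proves tightness.

  \emph{The equation.} By Skorokhod's representation theorem, along a
  further subsequence we may assume that
  $(w^{h},t_{\tau^{*}})\to(w,t^{*})$ almost surely. Property (c) follows,
  with $\EE\,t^{*}<+\infty$ by Fatou's lemma. Let $t\notin Z$. Then $V$ is
  bounded near $w(t-)$, so the jumps of $w^{h}$ from that neighbourhood
  are $O(h)$. Thus $w$ is continuous at $t$, and nearby times are not in
  $Z$ either. So $Z$ is closed, and $w^{h}\to w$ uniformly on every
  compact interval disjoint from $Z$. On such an interval
  \[
    w^{h}(t)-w^{h}(s)=-\int_s^tV(w^{h}(r))\dd r+o(1)\,,
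  \]
  where we also use that $V(w_{\tau^{*}})\to0$. Passing to the limit
  gives (b).

  \emph{The set $Z$ is null.} Let $B_\delta$ be the set of levels at
  distance less than $\delta$ from $E(\cC)$, where $\delta$ is small, and
  let $\chi(e)=\abs{B_\delta\cap(0,e)}\le C\delta$. A step outside the
  cores does not raise $\chi(E)$. If it starts at a level in
  $B_{\delta/2}$, then for small $h$ it lowers $\chi(E)$ by at least
  $\half h\xi\,u(\ell)$. For a step from a core, both its duration and
  the increase of $\chi(E)$ are at most $C\min(\delta,r_k^{-2})$. So, by
  Proposition~\ref{prop:throws}, the expected time spent by $E(w^{h})$ in
  $B_{\delta/2}$ is at most
  \[
    C\delta+C\,\EE\sum_k\min(\delta,r_k^{-2})\le C\delta^{(1-\eps)/2}\,.
  \]
  By Fatou's lemma the same bound holds for $w$. Letting $\delta\to0$, we
  see that $\{t:w(t)\in\cC\}$ is almost surely null. It differs from $Z$
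  by a countable set.
\end{proof}

\section{Comparison with injected noise}\label{sec:noise}

The proof of Theorem~\ref{thm:main} needs the iterates to come within
distance $O(h)$ of an axis. Larger noise prevents this, and the dimension
enters the count again.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
  Put $z=w-m$. For small $\rho$ and $0<\abs z<\rho$ we have
  $0\le\langle z,V\rangle\le C$ and $\abs V\asymp1/\abs z$. Let $\theta$
  be the smaller of $\lceil T/h\rceil$ and the first $k$ with
  $\abs{z_k}\ge\rho$. Write $y=z-h\xi V$, so that $z'=y+\nu\zeta$.

  \emph{Small throws use up the time.} Let $g(z)=h^{2}/\abs z^{2}$ if
  $h\le\abs z\le\nu$, and $g(z)=0$ otherwise. Then
  $\abs y^{2}\ge\abs z^{2}-Ch+c\xi^{2}g(z)$. The function
  $f(z)=\abs z^{2}/(1+\abs z^{2})$ has a bounded Hessian, the noise is
  centred, and $\nu^{2}\le h$. Hence $\EE f(z')\ge f(z)-Ch+cg(z)$. Since
  $f$ and $g$ take values in $[0,1]$,
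  \begin{equation}\label{eq:small-throws}
    \EE\sum_{k\le\theta}g(z_k)\le C(1+T)\,.
  \end{equation}

  \emph{There are no large throws.} Fix $L\ge1$ so large that
  $h\abs V\le\rho/8$ for $Lh<\abs z<\rho$. Given $y$, the event
  $\abs{z'}\le Lh$ has probability at most $(Lh/\nu)^{d}$, and it is empty
  unless $\abs y\le\nu+Lh$. In that case, for $4Lh\le s\le\nu$, the ball
  of radius $\nu$ about $y$ contains every point $x$ with $\abs x=s$ and
  $\langle x,y\rangle\ge\frac9{10}s\abs y$. These points make up a fixed
  fraction of the sphere, so
  \[
    \EE[g(z')\mid y]\ge\frac c{\nu^{d}}\int_{4Lh}^{\nu}\frac{h^{2}}{s^{2}}\,s^{d-1}\dd s
    =c\Bigl(\frac h\nu\Bigr)^{d}I_h\,,\qquad
    I_h:=\int_{4L}^{\nu/h}x^{d-3}\dd x\,.
  \]
  Since $d\ge2$, we have $I_h\to+\infty$. By \eqref{eq:small-throws}, the
  probability that $\abs{z_k}\le Lh$ for some $k\le\theta$ is at most
  $C(1+T)/I_h$, which tends to zero.

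  \emph{The noise does not leave the well.} Outside this event, the step
  after the last visit to $\{\abs z<\rho/2\}$ ends at $\abs z\le3\rho/4$.
  So an exit requires $\abs z^{2}$ to grow by at least $7\rho^{2}/16$
  through steps that start in $\{\rho/2\le\abs z<\rho\}$. For such steps
  \[
    \abs{z'}^{2}\le\abs z^{2}+2\nu\langle z,\zeta\rangle+C\nu^{2}\,.
  \]
  The martingale $\sum_{k<\min(n,\theta)}2\nu\langle z_k,\zeta_k\rangle$
  has variance $O(\nu^{2}/h)$, and the terms $C\nu^{2}$ add up to
  $O(\nu^{2}/h)$. Both tend to zero. By Doob's inequality, so does the
  probability of an exit.
\end{proof}

\begin{remark}[genericity]\label{rem:generic}
  The $3$-jets with zero gradient that violate (E2) form a semialgebraic
  set of codimension at least $d+1$. Consider the polynomials of degree
  at most $p$, where $p\ge4$ is even. Their $3$-jets at a given point are
  arbitrary, so a dimension count shows that those with a bad jet at some
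  point of $\R^{d}$ form a null set. Thus almost every polynomial with
  positive definite leading form satisfies (E1) and (E2), once its
  minimum has been subtracted.
\end{remark}

\begin{remark}[symmetric wells]
  Condition (E2) cannot simply be dropped. Let $d\ge2$, and let
  $E=1+\half\abs w^{2}$ outside a closed ball that misses the origin and
  contains a zero of $E$. Every line through the origin that misses this
  ball is invariant for \eqref{eq:scheme}. So from an open set of
  starting points the risk never goes below~$1$.
\end{remark}

\begin{remark}[what is left open]
  The constant in \eqref{eq:main} comes from compactness arguments. It
  depends on the landscape and on the dimension, and we make no claim of
  efficiency as these vary. The proof uses the random mesh and the
  nondegeneracy of the spurious critical points, so it covers neither
  constant time steps nor manifolds of spurious minima. Finally, we have
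  not proved that the limit in Theorem~\ref{thm:limit} is independent of
  the subsequence.
\end{remark}

\begin{thebibliography}{99}

\bibitem{adler}
R.~L. Adler and B.~Weiss, \emph{The ergodic infinite measure preserving
transformation of Boole}, Israel J. Math. \textbf{16} (1973), 263--278.

\bibitem{altschuler}
J.~M. Altschuler and P.~A. Parrilo, \emph{Acceleration by random
stepsizes: hedging, equalization, and the arcsine stepsize schedule},
arXiv:2412.05790 (2024).

\bibitem{betti}
A.~Betti, M.~Gori, S.~Melacci, and J.~Zhao, \emph{Least-time gradient
flow}, arXiv:2610.01426 (2026).

\bibitem{bianchini}
M.~Bianchini, S.~Fanelli, M.~Gori, and M.~Maggini, \emph{Terminal
attractor algorithms: a critical analysis}, Neurocomputing \textbf{15}
(1997), 3--13.

\bibitem{billingsley}
P.~Billingsley, \emph{Convergence of probability measures}, second ed.,
Wiley, 1999.

\bibitem{cotter}
S.~L. Cotter, J.~Latz, and M.~Roque, \emph{Strong convergence and
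stability analysis of the stochastic Euler dynamics}, arXiv:2612.00083
(2026).

\bibitem{drivas}
T.~D. Drivas, A.~A. Mailybaev, and A.~Raibekas, \emph{Statistical
determinism in non-Lipschitz dynamical systems}, Ergodic Theory Dynam.
Systems \textbf{44} (2024).

\bibitem{huynh}
E.~Huynh and B.~Engquist, \emph{Convergence of a randomized Newton method
in nonconvex optimization}, arXiv:2609.10465 (2026).

\bibitem{kusmierz}
{\L}.~Ku\'smierz and T.~Toyoizumi, \emph{Emergence of L\'evy walks from
second order stochastic optimization}, arXiv:1710.01889 (2017).

\bibitem{orabona}
F.~Orabona and R.~D'Orazio, \emph{New perspectives on the Polyak
stepsize: surrogate functions and negative results}, arXiv:2505.20219
(2025).

\bibitem{raydan}
M.~Raydan and B.~F. Svaiter, \emph{Relaxed steepest descent and
Cauchy--Barzilai--Borwein method}, Comput. Optim. Appl. \textbf{21}
(2002), 155--167.

\bibitem{sumi}
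H.~Sumi, \emph{Negativity of Lyapunov exponents and convergence of
generic random polynomial dynamical systems and random relaxed Newton's
methods}, Comm. Math. Phys. \textbf{384} (2021), 1513--1583.

\bibitem{wanghsu}
S.-D. Wang and C.-H. Hsu, \emph{Terminal attractor learning algorithms
for back propagation neural networks}, Proc. IEEE International Joint
Conference on Neural Networks, 1991.

\bibitem{zak}
M.~Zak, \emph{Terminal attractors in neural networks}, Neural Networks
\textbf{2} (1989), 259--274.

\end{thebibliography}

\end{document}
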